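\documentclass[a4paper]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Incentive Ratio in Exchange Economies\\ with Few Agents or Similar Endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The incentive ratio is the largest factor by which an agent can raise her utility by misreporting her preferences. For Cobb--Douglas exchange economies in which endowments are positive and every commodity is demanded, Polak bounded it by the number of commodities. We determine it exactly. With $n\ge2$ agents, $m\ge2$ commodities and an endowment matrix of nonnegative rank at most $k$, it equals $\rho_{\min\{m,\,2n-1,\,2k\}}$, where $\rho_1=1$ and $\rho_{K+1}=\rho_K\exp(1/(\ee\rho_K))$. In particular, with two agents it is below $1.864$ for any number of commodities. For linear economies under the same assumptions it equals $\min\{m,n,2k\}$. We also show that if equilibrium prices are positive and the other agents have homogeneous gross substitutes utilities, an agent with a nonnegative concave utility gains a factor of at most $2\kappa$, where $\kappa$ is the sum of the agents' largest ownership shares. The number $\kappa$ never exceeds the rank of the endowment matrix, and the factor $2$ is optimal.
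\end{abstract}

\section{Introduction}

A competitive equilibrium treats agents as price takers, but the prices depend on the preferences that the agents report. An agent may therefore obtain a better bundle by lying. The \textit{incentive ratio} of \cite{Chen2011}, \cite{Chen2012} is the largest factor she can gain in this way. In Fisher markets it is $2$ for linear and $\ee^{1/\ee}\approx1.445$ for Cobb--Douglas utilities. In exchange economies a lie also changes everybody's income, and larger gains are possible. Polak \cite{Polak} proved that the ratio of Cobb--Douglas economies is at most the number $m$ of commodities, provided that endowments are positive and every commodity is demanded. He gave an example with two agents and a ratio of about $1.50$, and left the tight bound open.

A bound in terms of $m$ says little about a market with many commodities. It also does not explain why Fisher markets, which are exchange economies with proportional endowments, have constant ratios. In this paper we show that a large gain requires many agents whose endowments differ substantially. Under Polak's assumptions, consider economies with $n\ge2$ agents and $m\ge2$ commodities in which all endowments are nonnegative combinations of $k$ bundles. We prove that their Cobb--Douglas incentive ratio is exactly
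\[
\rho_{\min\{m,\,2n-1,\,2k\}},\qquad\text{where}\quad \rho_1=1,\quad \rho_{K+1}=\rho_K\exp\Big(\frac1{\ee\rho_K}\Big).
\]
Here $\rho_2=\ee^{1/\ee}$, $\rho_3\approx1.8636$ and $\rho_K=K/\ee+O(\log K)$. The case $k=1$ is the Fisher bound. The case $k=n$ puts no further restriction on endowments and answers Polak's question for every $n$ and $m$. For linear utilities the corresponding ratio is exactly $\min\{m,n,2k\}$.

Rank can jump under a small change in the endowments, so we also prove a bound that varies continuously. For each agent, take the largest share that she owns of any commodity, and let $\kappa$ be the sum of these shares. Suppose that equilibrium prices are positive and that the other agents have homogeneous gross substitutes utilities. Then a manipulator with a nonnegative concave utility gains a factor of at most $2\kappa$, and a Cobb--Douglas manipulator at most $2\kappa/\ee+O(\sqrt\kappa)$. Both leading constants are optimal. For instance, if nobody in such a market owns more than a fraction $C/n$ of any commodity, the gain is at most $2C$, whatever the size of the market.

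\subsection*{Related work}
The closest work is \cite{Polak}. Besides the bound $m$, it shows that the Cobb--Douglas ratio is $\ee^{1/\ee}$ for two commodities, and that linear, Leontief and Cobb--Douglas ratios are unbounded without assumptions. Its unbounded linear and Cobb--Douglas examples have a zero price, so they do not conflict with our results. We know of no published improvement of the bound $m$. For resource sharing on a network, which is a special linear exchange economy, a ratio of $2$ against Sybil attacks is proved in \cite{Cheng}.

The Fisher bounds for Leontief, linear and Cobb--Douglas utilities are due to \cite{Chen2011}, \cite{Chen2012}. The bound $2$ was extended to weak gross substitutes in \cite{Chen2016}, \cite{Chen2022}, without the homogeneity that we require, and coalitions are studied in \cite{Chen2016}, \cite{Huang}. We borrow two ideas from \cite{Chen2022}: the manipulated bundle is valued at the truthful prices, and truthful agents shift their spending towards commodities that become cheaper. In a Fisher market it is then enough to separate the prices that rise from those that fall. In an exchange economy each income changes by its own factor, and our main task is to control all these factors at once. We do so with a concave function of the price changes.

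The description of Cobb--Douglas equilibrium prices by a linear system goes back at least to \cite{Eaves}. The quantity $\kappa$ is known in matrix theory as a lower bound on several notions of rank; see \cite{LWW} for positive semidefinite rank and \cite{Lavi} for related bounds on ordinary rank.

\subsection*{Organisation}
Section \ref{sec:prelim} fixes the model and gives an example. Section \ref{sec:cd} determines the ratio of Cobb--Douglas markets. Section \ref{sec:concave} proves the bounds in terms of $\kappa$ and treats linear markets. Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries, endowments and substitutes}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$, and $x\cdot y$ is the inner product. A vector or matrix is positive if all its entries are. Throughout, $n,m\ge2$ and $k\ge1$ are integers.

\begin{definition}[Economy and equilibrium]
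An exchange economy gives each agent $i\in[n]$ a utility function $u_i:\mathbb R^m_+\to\mathbb R$ and a nonzero endowment $e_i\in\mathbb R_+^m$. Units are chosen so that $\sum_ie_{ij}=1$ for all $j\in[m]$. An equilibrium $(p,x)$ consists of prices $p\in\mathbb R^m_+$ and bundles $x_i\in\mathbb R^m_+$ such that $\sum_ix_{ij}=1$ for all $j$ and each $x_i$ maximises $u_i$ subject to $p\cdot x_i\le p\cdot e_i$.
\end{definition}

Adding up the budget constraints shows that they all bind in equilibrium. An agent is \emph{linear} if $u_i(x_i)=\alpha_i\cdot x_i$ with $\alpha_i\in\mathbb R^m_+\setminus\{0\}$. She is \emph{Cobb--Douglas} if $u_i(x_i)=\prod_jx_{ij}^{\alpha_{ij}}$ with $\alpha_i\in\mathbb R^m_+$ and $\sum_j\alpha_{ij}=1$; she then spends the fraction $\alpha_{ij}$ of her income on commodity $j$.

\begin{definition}[Homogeneous gross substitutes]
An agent has a homogeneous gross substitutes utility if she is linear, or if the following holds. Her utility is homogeneous of degree one. At all positive prices and income $1$ she has a unique optimal bundle, and it costs $1$. With income held fixed, her demand for a commodity does not decrease when the price of another commodity rises.
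\end{definition}

This class contains the Cobb--Douglas utilities and the CES utilities with exponent in $(0,1)$.

\begin{definition}[Nonnegative rank and concentration]
Let $E=(e_{ij})$ be the $n\times m$ endowment matrix. Its nonnegative rank $\rank_+E$ is the least number of bundles in $\mathbb R^m_+$ of which every $e_i$ is a nonnegative combination. Its concentration is
\[
\kappa=\sum_{i=1}^n\bar e_i,\qquad\text{where}\quad \bar e_i=\max_{j\in[m]}e_{ij}.
\]
\end{definition}

These quantities satisfy
\begin{equation}\label{eq:ranks}
1\le\kappa\le\rank E\le\rank_+E\le\min\{n,m\},
\end{equation}
and the three in the middle equal $1$ for Fisher markets. Only $\kappa\le\rank E$ needs an argument. Form the $n\times n$ matrix whose $i$-th column is a column of $E$ at which row $i$ is largest. It is column-stochastic and has trace $\kappa$. It has at most $\rank E$ nonzero eigenvalues, counted with multiplicity, and each has modulus at most $1$.

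\subsection{The incentive ratio and an illustration with two agents}

By symmetry we let agent $1$ be the one who lies. Primes refer to the economy in which she does.

\begin{definition}[Manipulation and incentive ratio]\label{def:manip}
Consider an economy in which agents $2,\dots,n$ have homogeneous gross substitutes utilities. A manipulation consists of an equilibrium $(p,x)$ of this economy, a report $u_1'$, and an equilibrium $(p',x')$ of the economy with $u_1$ replaced by $u_1'$. We require that $p$ and $p'$ are positive and that $u_1(x_1)>0$. The gain of the manipulation is
\[
G=\frac{u_1(x_1')}{u_1(x_1)}.
\]
The incentive ratio of a class of economies and reports is the supremum of $G$ over all manipulations in the class.
\end{definition}

In a Cobb--Douglas (or linear) \emph{market}, all utilities and the report are Cobb--Douglas (or linear). For these markets we use the assumption of \cite{Polak}.

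\begin{assumption}\label{ass}
The matrix $E$ is positive. In both the true and the reported economy, every commodity $j$ has $\alpha_{ij}>0$ for some agent $i$.
\end{assumption}

Under Assumption \ref{ass} the positivity requirements of Definition \ref{def:manip} are automatic, so our ratio agrees with that of \cite{Polak}. Indeed, no optimal bundles exist at $p=0$, so all equilibrium incomes are positive. A free commodity would then give unbounded utility to an agent who demands it. Finally, $u_1(x_1)\ge u_1(e_1)>0$. Our upper bounds use only Definition \ref{def:manip} and allow arbitrary reports.

\begin{example}\label{exa}
Take two Cobb--Douglas agents with $e_1=(0,0,1)$, $e_2=(1,1,0)$ and $\alpha_2=(0,.99,.01)$.
\begin{align*}
&\textbf{Truthful} && \textbf{Manipulated}\\
&\alpha_1=(.5,\ .25,\ .25) && \alpha_1'=(.0001,\ .0099,\ .99)\\
&p=(.5,\ 74.5,\ 1) && p'=(.0001,\ .9999,\ 1)\\
&x_1=(1,\ 1/298,\ .25) && x_1'=(1,\ 1/101,\ .99)
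\end{align*}
The gain is $(3.96\cdot298/101)^{1/4}\approx1.849$. The endowments can be made positive with an arbitrarily small effect on it, as in Proposition \ref{prop:lower} below.
\end{example}

In this example agent $2$ gives up two commodities: one that he owns and buys back, and one that he buys from agent $1$. In the worst case every further agent contributes two such commodities, which accounts for the term $2n-1$.

\section{The incentive ratio in Cobb--Douglas markets}
\label{sec:cd}

Fix a manipulation, scale $p$ so that $p\cdot e_1=1$, and put
\[
w_i=p\cdot e_i,\qquad s_i=\frac{p'\cdot e_i}{p\cdot e_i},\qquad r_j=\frac{p_j'}{p_j},\qquad a_j=p_jx_{1j},\qquad z_j=p_jx'_{1j}.
\]
Thus $s_i$ and $r_j$ are the factors by which incomes and prices change, while $a_j$ and $z_j$ value the two bundles of agent $1$ at the truthful prices. We have $\sum_ja_j=w_1=1$. Each $s_i$ is a weighted average of the $r_j$:
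\begin{equation}\label{eq:avg}
s_i=\sum_{j}\frac{p_je_{ij}}{w_i}\,r_j.
\end{equation}

We first record three elementary facts. The first two are variants of facts used in \cite{Chen2022}.

\begin{proposition}\label{prop:basic}
Every manipulation has the following properties.
\begin{enumerate}
\item[i)] For each $i\ge2$ and each nonincreasing $B:(0,\infty)\to\mathbb R$,
\[
\sum_jB(r_j)\,p_j'x_{ij}'\ \ge\ s_i\sum_jB(r_j)\,p_jx_{ij}.
\]
If agent $i$ is linear, then moreover $r_l\le r_j$ whenever $x'_{il}>0$ and $x_{ij}>0$.
\item[ii)] If $u_1$ is nonnegative and concave, then $G\le\max\{1,\sum_jz_j\}$.
\item[iii)] If $u_1$ is Cobb--Douglas, then for all $\theta_1,\dots,\theta_m>0$,
\[
1+\ln G\le\sum_j(\theta_jz_j-a_j\ln\theta_j).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
$i)$ For constant $B$ the two sides are equal. On the finite set $\{r_1,\dots,r_m\}$, a nonincreasing function is a constant plus a nonnegative combination of indicators of sets $\{r\le\tau\}$ with $\tau>0$. It therefore suffices to show that the share of income spent on $J=\{j:r_j\le\tau\}$ is at least as large at $p'$ as at $p$.

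Suppose that agent $i$ is linear, $x_{ij}>0$ and $x'_{il}>0$. Then $\alpha_{ij},\alpha_{il}>0$, and multiplying $\alpha_{ij}/p_j\ge\alpha_{il}/p_l$ by $\alpha_{il}/p'_l\ge\alpha_{ij}/p'_j$ gives $r_l\le r_j$. Hence the share of $J$ is $0$ at $p$ or $1$ at $p'$.

Otherwise, by homogeneity, the shares depend neither on income nor on the scale of prices. Start from $\tau p$ and lower the prices in $J$ to their values in $p'$. No share outside $J$ increases, so the share of $J$ does not decrease. Next raise the prices outside $J$ to their values in $p'$. No share inside $J$ decreases.

$ii)$ Let $Z=\max\{1,p\cdot x_1'\}$. The bundle $x_1'/Z$ is affordable at $p$. Concavity and $u_1(0)\ge0$ give $u_1(x_1)\ge u_1(x_1'/Z)\ge u_1(x_1')/Z$.

$iii)$ We may assume $G>0$. Since $a_j=\alpha_{1j}$, we have $\ln G=\sum_{j:a_j>0}a_j\ln(z_j/a_j)$. Apply $\ln y\le y-1$ with $y=\theta_jz_j/a_j$, and note that the terms on the right with $a_j=0$ are nonnegative.
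\end{proof}

Our main tool is the next inequality. It assigns a weight $g_j$ to each commodity and a weight $v_i$ to each agent, and adds up the equilibrium conditions accordingly.

\begin{proposition}\label{prop:master}
Suppose that the numbers $g_1,\dots,g_m,v_1,\dots,v_n$ and the nonincreasing function $B$ satisfy
\begin{align}
\sum_jp_jg_j&\le\sum_iw_iv_i,\label{eq:a}\\
B(r_j)(r_j-s_i)&\le g_j-v_i\qquad\text{for all }j\in[m],\ i\ge2.\label{eq:b}
\end{align}
Then $\sum_jA_j\le v_1$, where
\[
A_j=g_ja_j+r_jB(r_j)(z_j-a_j).
\]
Condition \eqref{eq:a} holds whenever $g_j=\psi(r_j)$ and $v_i=\psi(s_i)$ for a concave function $\psi$.
\end{proposition}

\begin{proof}
Market clearing in the two equilibria gives
\[
r_j(z_j-a_j)=p'_j(x'_{1j}-x_{1j})=\sum_{i\ge2}(r_jp_jx_{ij}-p_j'x_{ij}').
\]
Using Proposition \ref{prop:basic}$\,i)$, then \eqref{eq:b}, and finally \eqref{eq:a}, we obtain
\begin{align*}
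\sum_jr_jB(r_j)(z_j-a_j)&\le\sum_{i\ge2}\sum_jB(r_j)(r_j-s_i)\,p_jx_{ij}
\le\sum_{i\ge2}\sum_j(g_j-v_i)\,p_jx_{ij}\\
&=\sum_jg_j(p_j-a_j)-\sum_{i\ge2}w_iv_i\le v_1-\sum_jg_ja_j.
\end{align*}
For the last statement, \eqref{eq:avg} and Jensen's inequality give $\sum_jp_je_{ij}\psi(r_j)\le w_i\psi(s_i)$. Now sum over $i$.
\end{proof}

We next choose $\psi$. The statement allows a general sequence because we shall use it for two different ones.

\begin{proposition}\label{prop:count}
Let $0=\lambda_0<\lambda_1<\cdots$, put $d_l=\lambda_{l+1}-\lambda_l$, and suppose that $d_0\ge d_1$. Consider a manipulation with $\rank_+E\le k$, and let $K$ be any of $2n-1$, $2k$ and $m$. Then there are indices $l(1),\dots,l(m)\ge0$ with
\[
\sum_j\big(\lambda_{l(j)}a_j+d_{l(j)}z_j\big)\le\lambda_K.
\]
\end{proposition}

\begin{proof}
In each case we apply Proposition \ref{prop:master} with $g_j=\psi(r_j)$ and $v_i=\psi(s_i)$ for a concave nondecreasing $\psi$. We must check \eqref{eq:b}, that $\psi(s_1)\le\lambda_K$, and that each $j$ satisfies
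\begin{equation}\label{eq:goal}
A_j\ge\lambda_la_j+d_lz_j\quad\text{for some }l\ge0.
\end{equation}

\emph{The case $K=2n-1$.} Let $0<\sigma_1\le\dots\le\sigma_N$ be any list that contains all the values $s_2,\dots,s_n$. For $r\ge0$ define
\[
\psi(r)=\min\{L_1(r),\dots,L_N(r),\lambda_{2N+1}\},\qquad L_h(r)=\lambda_{2h-1}+d_{2h-1}\frac r{\sigma_h}.
\]
Then $\psi(\sigma_h)\le\lambda_{2h}$ for all $h$. On $[0,\sigma_1]$ we have $L_1\le\lambda_2<\lambda_3$, so $\psi=L_1$ there. In particular $\psi(0)=\lambda_1=d_0$, and all chords of $\psi$ have slopes in $[0,d_1/\sigma_1]$. Put
\[
B(r)=\begin{cases}d_0/r&\text{if }r\le\sigma_1,\\[4pt]
\dfrac{\psi(r)-\psi(\sigma_h)}{r-\sigma_h}&\text{if $h$ is the largest index with }\sigma_h<r.\end{cases}
\]
The slope of a chord of a concave function is nonincreasing in both endpoints. Together with $d_0\ge d_1$, this shows that $B$ is nonincreasing.

If $r\le\sigma_1$, then for $i\ge2$ we have $s_i\ge r$ and
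\[
\psi(s_i)-\psi(r)\le\frac{d_1}{\sigma_1}(s_i-r)\le B(r)(s_i-r).
\]
If $r>\sigma_1$, the extension of the chord over $[\sigma_h,r]$ lies above $\psi$ outside that interval, that is,
\begin{equation}\label{eq:chord}
B(r)(r-y)\le\psi(r)-\psi(y)\qquad\text{for all }y\ge0,\ y\notin(\sigma_h,r).
\end{equation}
None of $s_2,\dots,s_n$ lies in $(\sigma_h,r)$. This proves \eqref{eq:b}.

To prove \eqref{eq:goal}, write $r=r_j$ and distinguish three cases.
\begin{enumerate}
\item Let $r\le\sigma_1$. Then $A_j\ge d_0a_j+d_0(z_j-a_j)=d_0z_j$, so $l=0$ works.
\item Let $r>\sigma_1$ and $z_j\le a_j$. By \eqref{eq:chord} with $y=0$ we have $\psi(r)-rB(r)\ge d_0$. Hence $A_j\ge d_0a_j\ge d_0z_j$, and again $l=0$ works.
\item Let $r>\sigma_1$ and $z_j>a_j$. It is enough to find $l$ with $\psi(r)\ge\lambda_{l+1}$ and $rB(r)\ge d_l$, because then
\[
A_j\ge\lambda_{l+1}a_j+d_l(z_j-a_j)=\lambda_la_j+d_lz_j.
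\]
Let $h$ be the largest index with $\sigma_h<r$. Suppose first that $\psi(r)=L_q(r)$ for some $q\le h$. As $r>\sigma_q$, we get $\psi(r)\ge\lambda_{2q}$. As $\psi(\sigma_h)\le L_q(\sigma_h)$, we get $B(r)\ge d_{2q-1}/\sigma_q$ and so $rB(r)\ge d_{2q-1}$. Thus $l=2q-1$ works. If there is no such $q$, then $\psi(r)\ge\lambda_{2h+1}$ and
\[
rB(r)\ge\psi(r)-\psi(\sigma_h)\ge\lambda_{2h+1}-\lambda_{2h}=d_{2h}.
\]
Thus $l=2h$ works.
\end{enumerate}
Taking $N=n-1$ gives $\psi(s_1)\le\lambda_{2n-1}$, as required.

\emph{The case $K=2k$.} Write $e_i=\sum_{h=1}^k\mu_{ih}b_h$ with $\mu_{ih}\ge0$ and nonzero $b_h\in\mathbb R^m_+$. Number the bundles so that $\sigma_h=p'\cdot b_h/p\cdot b_h$ is nondecreasing. Replace each agent $i\ge2$ by one agent for each $h$ with $\mu_{ih}>0$. This agent has utility $u_i$ and endowment $\mu_{ih}b_h$, and in the two equilibria he receives
\[
\frac{\mu_{ih}\,p\cdot b_h}{p\cdot e_i}\,x_i\qquad\text{and}\qquad\frac{\mu_{ih}\,p'\cdot b_h}{p'\cdot e_i}\,x'_i.
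\]
By homogeneity these bundles are optimal. We obtain a manipulation with the same $a_j$, $z_j$ and $s_1$, in which the income factor of every truthful agent is one of $\sigma_1,\dots,\sigma_k$. The argument above applies with $N=k$. Since $s_1$ is a weighted average of the $\sigma_h$, we have $\psi(s_1)\le\psi(\sigma_k)\le\lambda_{2k}$.

\emph{The case $K=m$.} Number the commodities so that $r_1\le\dots\le r_m$, and let
\[
\psi(r)=\min_{h\in[m]}\Big(\lambda_{h-1}+d_{h-1}\frac r{r_h}\Big).
\]
Let $B$ be the left derivative of $\psi$. By concavity, $B$ is nonincreasing and \eqref{eq:b} holds. We have $\psi(r_j)\le\lambda_j$, and \eqref{eq:avg} gives $\psi(s_1)\le\psi(r_m)\le\lambda_m$. Suppose that the $h$-th line attains the minimum at $r_j$ and has slope $B(r_j)$. Then $\lambda_{h-1}<\psi(r_j)\le\lambda_j$, so $h\le j$ and
\[
A_j=\lambda_{h-1}a_j+d_{h-1}\frac{r_j}{r_h}z_j\ge\lambda_{h-1}a_j+d_{h-1}z_j.\qedhere
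\]
\end{proof}

All our lower bounds come from one construction, a chain of agents like agent $2$ of Example \ref{exa}.

\begin{proposition}\label{prop:lower}
Let $K\ge2$, let $a\in\mathbb R^K$ be positive with sum $1$, and put $S_j=a_1+\dots+a_j$. For every $\delta>0$ there is a manipulation in a Cobb--Douglas market satisfying Assumption \ref{ass} such that:
\begin{enumerate}
\item[i)] there are $K$ commodities and $\lfloor K/2\rfloor+1$ agents, and $\rank_+E\le\lceil K/2\rceil$;
\item[ii)] commodity $1$ is demanded only by agent $1$, and every other commodity by agent $1$ and exactly one other agent;
\item[iii)] $\alpha_1=a$, and $|z_j-S_j|<\delta$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first allow zero entries in $E$. Fix $M>0$ and divide the commodities into the $\lceil K/2\rceil$ blocks $\{1,2\},\{3,4\},\dots$, the last of which is $\{K\}$ if $K$ is odd. For each even $j<K$ there is an agent who owns the block $\{j-1,j\}$. His exponents are $M/(M+S_j)$ for commodity $j$ and $S_j/(M+S_j)$ for commodity $j+1$. If $K$ is odd, agent $1$ owns the last block. If $K$ is even, she owns the fraction $1/(M+1)$ of both commodities in the last block, and the rest belongs to an agent who demands only commodity $K$.

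Suppose that agent $1$ reports positive exponents $\beta$, with partial sums $T_j$. We claim that
\begin{equation}\label{eq:prices}
p_j(\beta)=T_j\quad(j\text{ odd}),\qquad p_j(\beta)=\beta_j+MT_j/S_j\quad(j\text{ even})
\end{equation}
are equilibrium prices. For even $j$, the block $\{j-1,j\}$ is worth $T_j(M+S_j)/S_j$. If $j<K$, its owner therefore spends $MT_j/S_j$ on commodity $j$ and $T_j$ on commodity $j+1$. If $j=K$, the block is worth $M+1$, and its larger owner spends $M=MT_K/S_K$ on commodity $K$. For either parity of $K$, agent $1$ has income $1$ and spends $\beta_j$ on commodity $j$. So the spending on each commodity equals its price, which proves the claim.

Take $p=p(a)$ and $p'=p(\beta)$. Then $z_j=p_j\beta_j/p'_j$, and \eqref{eq:prices} gives
\[
\lim_{M\to\infty}z_j=S_j\,\beta_j/T_j\qquad\text{for all }j.
\]
If $\beta_j$ is proportional to $\epsilon^{-j}$, then $\beta_j/T_j\to1$ as $\epsilon\to0$. Choosing first $\epsilon$ and then $M$ gives $iii)$.

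It remains to make $E$ positive. We have $E=CV$, where the rows of $V$ are the indicator vectors of the blocks and $C$ lists the agents' shares of the blocks. Both matrices are column-stochastic. Replace them by nearby positive column-stochastic matrices. The product is then a positive endowment matrix of nonnegative rank at most $\lceil K/2\rceil$. Positive equilibrium prices with sum $1$ are exactly the stationary distributions of the stochastic matrix $P_{jl}=\sum_ie_{ij}\alpha_{il}$ (see \cite{Eaves}). For both reports, $P$ is irreducible even before the perturbation: each commodity outside the last block leads to the next block, and each commodity in the last block leads to all commodities through agent $1$. The stationary distribution of an irreducible stochastic matrix is unique and positive, and depends continuously on the matrix. Hence a small enough perturbation preserves $iii)$.
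\end{proof}

\begin{remark}\label{rem:pad}
These markets can be enlarged. An agent $i\ge2$ can be replaced by several agents with the same utility who share $e_i$ equally. Commodity $1$ can be replaced by $t$ commodities, each with the same column of $E$ and with $1/t$ of its true and reported exponents; each of them has $1/t$ of the old price. Both operations preserve Assumption \ref{ass}, $G$ and $\sum_jz_j$, and neither increases $\rank_+E$.
\end{remark}

Recall that $\rho_1=1$ and $\rho_{K+1}=\rho_K\exp(1/(\ee\rho_K))$. Since $1+t\le\ee^t\le1+t+t^2$ on $[0,1]$,
\[
\frac1\ee\le\rho_{K+1}-\rho_K\le\frac1\ee+\frac1{\ee^2\rho_K}<1.
\]
It follows that $K/\ee\le\rho_K<K$ and $\rho_K=K/\ee+O(\log K)$ for $K\ge2$.

\begin{theorem}\label{thm:cd}
Let $K=\min\{m,2n-1,2k\}$. Under Assumption \ref{ass}, the incentive ratio of Cobb--Douglas markets with $n$ agents, $m$ commodities and $\rank_+E\le k$ equals $\rho_K$. The bound $G\le\rho_K$ holds for every manipulation, in the sense of Definition \ref{def:manip}, in which $u_1$ is Cobb--Douglas and $\rank_+E\le k$.
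\end{theorem}

\begin{proof}
Let $\lambda_0=0$ and $\lambda_{l+1}=\lambda_l+\ee^{-\lambda_l}$. Then $d_l=\ee^{-\lambda_l}$, and $\lambda_l=1+\ln\rho_l$ for $l\ge1$. Take the indices given by Proposition \ref{prop:count} and apply Proposition \ref{prop:basic}$\,iii)$ with $\theta_j=d_{l(j)}$:
\[
1+\ln G\le\sum_j\big(d_{l(j)}z_j+\lambda_{l(j)}a_j\big)\le\lambda_K=1+\ln\rho_K.
\]

For the lower bound, set $S_K=1$ and define $a_j=d_{j-1}S_j$ and $S_{j-1}=S_j-a_j$ for $j=K,\dots,1$. As $d_0=1$ and $0<d_l<1$ for $l\ge1$, we get $S_0=0$, and $a$ is positive with partial sums $S_j$. Moreover,
\[
S_j\lambda_j-S_{j-1}\lambda_{j-1}=S_jd_{j-1}+a_j\lambda_{j-1}=a_j+a_j\ln(S_j/a_j).
\]
Summing over $j$ gives $\prod_j(S_j/a_j)^{a_j}=\ee^{\lambda_K-1}=\rho_K$. So the gain $\prod_j(z_j/a_j)^{a_j}$ in Proposition \ref{prop:lower} tends to $\rho_K$ as $\delta\to0$. Since $K\le m$, $\lfloor K/2\rfloor+1\le n$ and $\lceil K/2\rceil\le k$, Remark \ref{rem:pad} completes the proof.
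\end{proof}

\section{The incentive ratio with concave and linear utilities}
\label{sec:concave}

In Proposition \ref{prop:count} every agent counts fully, however little he owns. We now give agent $i$ the weight $\bar e_i$. An agent of small weight cannot own much of any commodity, so a commodity held by such agents has many owners. If their incomes change by different factors, Jensen's inequality in Proposition \ref{prop:master} is not tight. The next proof recovers this slack by choosing $g_j$ larger than $\psi(r_j)$.

\begin{proposition}\label{prop:kappa}
Let $\gamma:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, and put $\Gamma(t)=2\int_0^t\gamma(\xi)\,d\xi$. For every manipulation there are $t_1,\dots,t_m\in[0,\kappa]$ such that, with $\theta_j=\gamma(t_j+1)$,
\[
\sum_j\Big(\big(\Gamma(t_j)-\theta_j\big)^+a_j+\theta_jz_j\Big)\le\Gamma(\kappa).
\]
\end{proposition}

\begin{proof}
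Partition $[0,\kappa]$ into intervals $I_1,\dots,I_n$ of lengths $\bar e_1,\dots,\bar e_n$. Arrange them so that the step function $s(\cdot)$, equal to $s_i$ on $I_i$, is nondecreasing. For $r\ge0$ and $t\in[0,\kappa]$ define
\[
\psi(r)=2\int_0^\kappa\gamma(\xi)\min\Big\{1,\frac r{s(\xi)}\Big\}\,d\xi,\qquad
L_t(r)=\Gamma(t)+2r\int_t^\kappa\frac{\gamma(\xi)}{s(\xi)}\,d\xi.
\]
Each $L_t$ is affine, $L_t\ge\psi$, and $L_t(s_i)=\psi(s_i)$ for $t\in I_i$. Let $\pi(r)$ be the length of $\{\xi:s(\xi)\le r\}$, and let $D(r)$ be the slope of $L_{\pi(r)}$. Then
\begin{equation}\label{eq:touch}
\psi(r)=L_{\pi(r)}(r)=\Gamma(\pi(r))+rD(r).
\end{equation}
For each commodity $j$, let $f_j$ equal $e_{ij}/\bar e_i$ on $I_i$. This is a probability density on $[0,\kappa]$, and $f_j\le1$. We put $t_j=\pi(r_j)$ and apply Proposition \ref{prop:master} with
\[
g_j=\int_0^\kappa f_j(t)L_t(r_j)\,dt,\qquad v_i=\psi(s_i),\qquad B(r)=\max\Big\{D(r),\frac{\gamma(\pi(r)+1)}r\Big\}.
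\]
As $\pi$ is nondecreasing, $B$ is nonincreasing. Condition \eqref{eq:a} follows from \eqref{eq:avg}:
\[
\sum_jp_jg_j=\sum_i\frac1{\bar e_i}\int_{I_i}\sum_jp_je_{ij}L_t(r_j)\,dt=\sum_i\frac{w_i}{\bar e_i}\int_{I_i}L_t(s_i)\,dt=\sum_iw_iv_i.
\]

For \eqref{eq:b} we prove the stronger statement
\begin{equation}\label{eq:all}
g_j-\psi(y)\ge B(r_j)(r_j-y)\qquad\text{for all }y\ge0.
\end{equation}
Since $g_j\ge\psi(r_j)=L_{t_j}(r_j)$ and $\psi(y)\le L_{t_j}(y)$, we have $g_j-\psi(y)\ge D(r_j)(r_j-y)$ for all $y\ge0$. This gives \eqref{eq:all} for $y\ge r_j$, because $B\ge D$. For $y<r_j$, by continuity at $y=0$, it remains to show that
\begin{equation}\label{eq:q}
g_j-\psi(qr_j)\ge\theta_j(1-q)\qquad\text{for }0<q<1.
\end{equation}
Let $F(\xi)=\int_0^\xi f_j(t)\,dt$ and $R(\xi)=r_j/s(\xi)$. Exchanging the order of integration in $g_j$ gives
\begin{equation}\label{eq:fubini}
g_j-\psi(qr_j)=2\int_0^\kappa\gamma\,\big[\,1-F+FR-\min\{1,qR\}\big]\,d\xi.
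\end{equation}
Define $\tilde F=F$ on $[0,t_j]$, and $\tilde F(\xi)=\min\{1,F(t_j)+\xi-t_j\}$ for $\xi>t_j$. Since $f_j\le1$, we have $F\le\tilde F\le1$, and $\tilde F$ is nondecreasing and $1$-Lipschitz. Also $\tilde F(0)=0$ and $\tilde F(t^*)=1$, where $t^*=\min\{\kappa,t_j+1\}$. For $\xi>t_j$ we have $R(\xi)<1$, so replacing $F$ by $\tilde F$ does not increase the integrand in \eqref{eq:fubini}.

Now fix $\phi\in[0,1]$ and regard $1-\phi+\phi R-\min\{1,qR\}$ as a function of $R\ge0$. It is affine on $[0,1/q]$ and nondecreasing afterwards. It is therefore at least the smaller of its values at $0$ and $1/q$, which is
\[
H(\phi)=\min\Big\{1-\phi,\ \frac{1-q}q\,\phi\Big\}\ge0.
\]
The region under $H$ is a triangle with base $[0,1]$ and height $1-q$. On $[0,t^*]$ we have $\gamma\ge\theta_j$, and $0\le d\tilde F/d\xi\le1$ almost everywhere. Hence
\[
g_j-\psi(qr_j)\ge2\theta_j\int_0^{t^*}H(\tilde F(\xi))\,d\xi\ge2\theta_j\int_0^1H(\phi)\,d\phi=\theta_j(1-q).
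\]
This proves \eqref{eq:q}, and with it \eqref{eq:all}.

Proposition \ref{prop:master} now gives
\[
\sum_j\Big(\big(g_j-r_jB(r_j)\big)a_j+r_jB(r_j)z_j\Big)\le\psi(s_1)\le\Gamma(\kappa).
\]
The coefficient of $z_j$ is at least $\theta_j$. The coefficient of $a_j$ is nonnegative by \eqref{eq:all} with $y=0$. It is also at least $\Gamma(t_j)-\theta_j$, because $g_j\ge\Gamma(t_j)+r_jD(r_j)$ by \eqref{eq:touch}, while $r_jB(r_j)\le r_jD(r_j)+\theta_j$.
\end{proof}

\begin{theorem}\label{thm:kappa}
Consider a manipulation as in Definition \ref{def:manip}: prices are positive, and agents $2,\dots,n$ have homogeneous gross substitutes utilities.
\begin{enumerate}
\item[i)] If $u_1$ is nonnegative and concave, then
\[
G\le\min\{m,\ 2n-1,\ 2\kappa\}.
\]
Among such manipulations with $n$ agents, $m$ commodities and $\kappa\le k$, the supremum of $G$ is $\min\{m,2n-1,2k\}$.
\item[ii)] If $u_1$ is Cobb--Douglas, then for every $c>0$,
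\[
G\le\ee^{3/c}\,\frac{2\kappa+c}{\ee}.
\]
Under Assumption \ref{ass}, the incentive ratio of Cobb--Douglas markets of all sizes with $\kappa\le k$ is $2k/\ee+O(\sqrt k)$.
\end{enumerate}
Both parts remain true with the condition $\rank E\le k$ in place of $\kappa\le k$.
\end{theorem}

\begin{proof}
$i)$ Proposition \ref{prop:count} with $\lambda_l=l$ gives $\sum_jz_j\le\min\{m,2n-1\}$. Proposition \ref{prop:kappa} with $\gamma=1$ gives $\sum_jz_j\le2\kappa$. Now apply Proposition \ref{prop:basic}$\,ii)$.

For the lower bound, let $K=\min\{m,2n-1,2k\}$ and use Proposition \ref{prop:lower} with $a_1$ close to $1$ and $\delta$ small. Then $\sum_jz_j$ is arbitrarily close to $K$. Enlarge the market by Remark \ref{rem:pad}, and replace the true utility of agent $1$ by $u_1(y)=p\cdot y$. The pair $(p,x)$ is still an equilibrium, and $G=\sum_jz_j$. By \eqref{eq:ranks}, this economy has $\kappa\le\rank E\le k$.

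$ii)$ Take $\gamma(t)=1/(2t+c)$, so that $\Gamma(t)=\ln(2t+c)-\ln c$. Then
\[
\theta_j-\ln\theta_j-\Gamma(t_j)=\theta_j+\ln c+\ln\Big(1+\frac2{2t_j+c}\Big)\le\ln c+\frac3c.
\]
By Propositions \ref{prop:basic}$\,iii)$ and \ref{prop:kappa},
\[
1+\ln G\le\Gamma(\kappa)+\sum_ja_j\big(\theta_j-\ln\theta_j-\Gamma(t_j)\big)\le\ln(2\kappa+c)+\frac3c.
\]
If $\kappa\le k$, the choice $c=\sqrt k$ gives $G\le2k/\ee+O(\sqrt k)$. Conversely, Theorem \ref{thm:cd} provides markets with $\rank_+E\le k$ and gains tending to $\rho_{2k}\ge2k/\ee$.

In both parts the upper bounds need only $\kappa\le k$, and the examples have $\rank_+E\le k$. The last statement thus follows from \eqref{eq:ranks}.
\end{proof}

When the truthful agents are linear, the term $2n-1$ improves to $n$.

\begin{theorem}\label{thm:linear}
In every manipulation in which agents $2,\dots,n$ are linear and $u_1$ is nonnegative and concave, $G\le\min\{m,n,2\kappa\}$. Under Assumption \ref{ass}, the incentive ratio of linear markets with $n$ agents, $m$ commodities and $\rank_+E\le k$ equals $\min\{m,n,2k\}$. The same holds with $\rank E$ or $\kappa$ in place of $\rank_+E$.
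\end{theorem}

\begin{proof}
For the upper bound, by Theorem \ref{thm:kappa} and Proposition \ref{prop:basic}$\,ii)$, it suffices to show $p\cdot x_1'\le n$. Fix $i\ge2$ and put
\[
\tau=\min\{r_j:x_{ij}>0\},\qquad J=\{j:r_j<\tau\},\qquad\Delta=\sum_jp_j(1-r_j/\tau)^+.
\]
By \eqref{eq:avg} and convexity, $\Delta\ge\sum_{h\ge2}w_h(1-s_h/\tau)^+$. By market clearing,
\[
\Delta=\sum_{h=1}^n\Delta_h,\qquad\text{where}\quad\Delta_h=\sum_{j\in J}\big(p_jx_{hj}-p_j'x_{hj}'/\tau\big).
\]
Here $\Delta_1\le1$, and $\Delta_i\le0$ because $x_i$ vanishes on $J$. For every other $h$, Proposition \ref{prop:basic}$\,i)$ with the indicator of $\{r<\tau\}$ gives
\[
\Delta_h\le(1-s_h/\tau)\sum_{j\in J}p_jx_{hj}\le w_h(1-s_h/\tau)^+.
\]
Comparing the two estimates of $\Delta$ yields $w_i(1-s_i/\tau)\le1$. By Proposition \ref{prop:basic}$\,i)$ again, $x_i'$ contains only commodities with $r_j\le\tau$. Hence
\[
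p\cdot x_i'\ge p'\cdot x_i'/\tau=w_is_i/\tau\ge w_i-1.
\]
This holds for every $i\ge2$, so $p\cdot x_1'=\sum_iw_i-\sum_{i\ge2}p\cdot x_i'\le n$.

For the lower bound, let $K=\min\{m,n,2k\}$. Take a market from Proposition \ref{prop:lower} with $\sum_jz_j$ close to $K$, and enlarge it to $m$ commodities by Remark \ref{rem:pad}. Replace each agent $i\ge2$ by one agent for each $j$ with $\alpha_{ij}>0$, who has endowment $\alpha_{ij}e_i$ and the linear utility $y\mapsto y_j$. Total spending on each commodity is unchanged, and by Proposition \ref{prop:lower}$\,ii)$ there are now $K$ agents. Divide one of the truthful agents further to reach $n$ agents. Give agent $1$ the true utility $y\mapsto p\cdot y$ and the report $y\mapsto p'\cdot y$. Both equilibria persist, Assumption \ref{ass} holds, $\rank_+E\le k$, and $G=\sum_jz_j$. The last statement follows from \eqref{eq:ranks}.
\end{proof}

Table \ref{tab:overview} collects the ratios that we have obtained.

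\begin{table}[!ht]
\caption{Incentive ratios under Assumption \ref{ass}. Parameters that a row does not mention are unrestricted. The first row agrees with the Fisher bounds of \cite{Chen2012}. The upper bound of \cite{Polak} for Cobb--Douglas markets with $m\ge3$ is $m$.}
\label{tab:overview}
\begin{center}
\begin{tabular}{lcc}
\hline
Restriction & Cobb--Douglas & Linear\\
\hline
Proportional endowments & $\ee^{1/\ee}$ & $2$\\
Two agents & $\rho_3\approx1.8636$ & $2$\\
$n$ agents & $\rho_{2n-1}$ & $n$\\
$n$ agents, $m$ commodities & $\rho_{\min\{m,2n-1\}}$ & $\min\{m,n\}$\\
The same with $\rank_+E\le k$ & $\rho_{\min\{m,2n-1,2k\}}$ & $\min\{m,n,2k\}$\\
$\kappa\le k$, or $\rank E\le k$ & $2k/\ee+O(\sqrt k)$ & $2k$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
When prices are positive and the truthful agents have homogeneous gross substitutes utilities, a large number of commodities does not by itself make lying very profitable. The gain of an agent with a nonnegative concave utility is also limited by the number of agents and by the concentration of ownership. The constants known for linear and Cobb--Douglas Fisher markets are the rank-one cases of exact formulas for exchange economies.

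Some restriction on the truthful agents is necessary: the Leontief example of \cite{Polak} has two agents, positive prices and an unbounded ratio. We do not know whether the bounds $2n-1$ and $2\kappa$ hold for gross substitutes utilities that are not homogeneous. For Cobb--Douglas markets of given concentration or ordinary rank we have determined only the leading term of the ratio, and its exact value remains open.

\end{document}
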